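# Error and Erasure Exponents for Many Degraded Message Sets: A Converse for All Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan's two-step erasure decoder for the broadcast channel with degraded message sets falls back on a coarse message when it cannot trust the fine one. We determine, to leading order for small exponents, how far this scheme can be improved by more messages, arbitrary codes and channel-aware decoders. The channels form a smooth degraded family with positive transition probabilities, and the figure of merit is the expected rate. At total error exponent $E$ and undetected error exponent $\Delta$, the best expected rate equals a single-letter expression up to $o(E^{2/5}+\Delta^{2/3})$. In it, each superposition layer of dispersion $V$ gives up rate $\sqrt{2EV}+\Delta$. A channel-independent multi-step decoder attains it. For binary symmetric channels with uniformly distributed crossover probability, the loss is of exact order $E^{2/5}+\Delta^{2/3}$, and we find the constant.

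## I. Introduction

Forney [1] showed that an erasure option can make undetected errors exponentially rarer than decoding failures. Csiszár and Körner [2, Thm. 10.11] obtained such exponents with a channel-independent decoder, and Somekh-Baruch and Merhav [3] found the exact random coding exponents of Forney's rule.

Tan [4] brought erasures to the broadcast channel with degraded message sets, whose ordinary exponents go back to Körner and Sgarro [5]. His main receiver tries to decode both messages and otherwise settles for the cloud center. The exact exponents of the superposition ensemble were later found by Averbuch and Merhav [6] without erasures, and by Cao and Tan [7] with them.

These broadcast results concern two messages and particular ensembles, so they do not limit what a fall-back decoder can achieve. A fall-back matters most when the channel is unknown, and its benefit is then measured by the expected rate [8]–[11]. Maximizing that rate can require a continuum of layers, while every separately checked layer needs a rate margin. One might hope that a better code could share its margins among the layers. We prove that, to leading order, it cannot. We know of no earlier converse for error and erasure exponents that is uniform in the number of messages.

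The proof uses Gallager's auxiliary variables [12] and a change of measure in the manner of Haroutunian [13]. Its main new tool, Lemma 3(c), strengthens the differential form of Mrs. Gerber's lemma [14] by the confidence that a decoder loses as the noise grows. Drawing a competitor from the posterior, as we do there, is an idea from statistical physics [15]. The calculation in Section V-F follows high-resolution quantization theory [16].

## II. Preliminaries and System Model

Logarithms are natural, distributions are row vectors, and $\hat I$ is empirical mutual information. Let $W_t:\mathcal X\to\mathcal Y$, $t\in[0,1]$, be channels on finite alphabets such that
$$W_t(y|x)>0,\qquad \partial_tW_t=W_tQ_t .$$
Here $Q_t$ is a continuously differentiable family of rate matrices with positive off-diagonal entries. Thus $W_t=W_sP_{s,t}$ for $s\le t$, with $P_{s,t}$ stochastic. We call $t$ the *level*.

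Fix a positive, twice continuously differentiable weight $\Omega(t)$, interpreted as the probability that the channel is at least as good as $W_t$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on the family and on $\Omega$.

A code maps independent uniform messages $M=(M_1,\dots,M_K)$, of positive rates $R_1,\dots,R_K$, into $\mathcal X^n$. As in [4], higher indices are coarser. Given levels $t_1\le\dots\le t_K$, terminal $k$ observes the output of $W_{t_k}^n$. It either erases or estimates $A_k=(M_k,\dots,M_K)$. Let $e_k$ be the probability that it does not output $A_k$, and $\hat e_k$ the probability that it outputs a wrong value.

For $0\le E\le\Delta$, the rates and levels are *$(E,\Delta)$-achievable* if some sequence of codes satisfies, for all $k$,
$$e_k\to0,\qquad \liminf_{n\to\infty}\frac1n\log\frac1{e_k}\ge E,\qquad \liminf_{n\to\infty}\frac1n\log\frac1{\hat e_k}\ge\Delta .$$
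Let $T(E,\Delta)$ be the supremum of the expected rate $\sum_k\Omega(t_k)R_k$ over all $K$ and all such rates and levels.

## III. Decoding Strategy

Take a superposition codebook with a fixed sequence $\mathbf u_{K+1}$ and centers $\mathbf u_k(a_k)$. Fix a small $\delta>0$. For $k=K,K-1,\dots,1$, the decoder accepts $m_k$ if it is the unique message with
$$\hat I\big(\mathbf u_k(m_k,\hat a_{k+1})\wedge\mathbf y\,\big|\,\mathbf u_{k+1}(\hat a_{k+1})\big)\ge R_k+\Delta+\delta. \tag{1}$$
If there is no unique such message, it erases $M_k,\dots,M_1$ and stops.

This is a multi-step threshold version of the decoder in [4]. Conditioning on the coarser center avoids the penalty term of [4], which arises from testing competitors in the same cloud by unconditional mutual information.

## IV. Main Result and Interpretation

### A. Preliminary Definitions

A *chain* is a Markov chain $X-U_1-\dots-U_{K+1}$ of finite random variables, together with levels $t_1\le\dots\le t_K$. Let $Y_t$ be the output of $W_t$ with input $X$. For layer $k$ define
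$$\imath_k(y)=\log\frac{\Pr(Y_{t_k}=y|U_k)}{\Pr(Y_{t_k}=y|U_{k+1})},\qquad I_k=\mathbb E\,\imath_k(Y_{t_k}),\qquad V_k=\mathbb E\operatorname{Var}\big(\imath_k(Y_{t_k})\,|\,X,U_k,U_{k+1}\big).$$
Taking the supremum over all chains, put
$$T_{\rm s}(E,\Delta)=\sup\sum_k\Omega(t_k)\big(I_k-\sqrt{2EV_k}-\Delta\big),\qquad \epsilon=E^{1/5}+\Delta^{1/3}.$$
The converse for degraded broadcast channels gives $T(0,0)=T_{\rm s}(0,0)$; see also (7) below.

Our example is that of [10]: binary symmetric channels with crossover probability $p$ uniform on $[0,1/2]$, so that $\Omega=2p$. We use $p$ as the level. We restrict it to a fixed interval $[a,b]$ with $0<a\le1/8$ and $1/5\le b<1/2$.

Let $S=(\sinh z)/z$, and let $z_0\approx1.85$ solve $e^z=3+2S$. For $0\le z\le z_0$ put
$$p=\frac1{2(2+S)},\qquad w^*(p)=\frac{\tanh^2(z/2)}{(1-2p)^2}.$$
Then $p$ ranges over $[p_0,1/6]$, where $p_0\approx0.136$. With $h$ the binary entropy, let
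$$\psi(y)=\log2-h\Big(\frac{1-\sqrt y}2\Big),\qquad F(p,w)=2p\,\psi\big((1-2p)^2w\big),\qquad J=\partial_pF,$$
$$\alpha=-\partial_w^2J(p,w^*),\qquad \beta=-\frac{dw^*}{dp},\qquad \rho=\frac{p(1-p)z^2}{w^*}.$$
The functions $\alpha,\beta,\rho$ are positive and continuous on $[p_0,1/6]$ (Section V-F).

### B. Main Result

**Theorem 1.** Under the assumptions of Section II, as $\epsilon\to0$,
$$T(E,\Delta)=T_{\rm s}(E,\Delta)+o(\epsilon^2),\qquad T(0,0)-T(E,\Delta)=O(\epsilon^2).$$
The lower bound on $T$ is attained by the decoder (1), whose undetected error exponent is at least $\Delta$ on every discrete memoryless channel $\mathcal X\to\mathcal Y$.

**Theorem 2.** In the binary symmetric example, as $\epsilon\to0$,
$$T(0,0)-T(E,\Delta)=(1+o(1))\int_{p_0}^{1/6}\min_{d>0}\Big\{\frac{\alpha d^2}{24}+\frac{2p\beta}{d}\big(\sqrt{2E\rho d}+\Delta\big)\Big\}\,dp. \tag{2}$$
The right side is of exact order $E^{2/5}+\Delta^{2/3}$.

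### C. Interpretation and Comments

First, the converse covers all codes, decoders that know the channel, and any number of messages. To leading order, none of these freedoms improves on random superposition codes with (1).

Second, let $g$ be the gap to $T(0,0)$ in the example. By (2), the largest undetected exponent is asymptotic to a constant times $g^{3/2}$. The largest total exponent is asymptotic to a constant times $g^{5/2}$. Random coding for one message on a known channel gives the larger orders $g$ and $g^2$. Our construction uses on the order of $g^{-1/2}$ decoding steps.

Finally, $n\to\infty$ precedes $\epsilon\to0$. We do not determine the two-message exponents at fixed rates. Theorem 1 identifies the leading term of the loss only when that loss is of order $\epsilon^2$, as it is in the example.

## V. Proof of Main Result

Throughout, $\epsilon$ is small. Note that $E\le\epsilon^5$ and $\Delta\le\epsilon^3$. Write $\dot h_t(q)=-\langle qQ_t,\log q\rangle$ for the rate at which the noise increases the entropy of $q$.

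### A. Single-Letter Estimates

**Lemma 1.** (a) Let $X-U-U'$ be Markov, and let $\pi,\pi'$ be the posteriors of $X$ given $U$ and $U'$. Let $I(t),V(t)$ be the values of this layer at level $t$. Uniformly in $s,t$,
$$I(t)\asymp V(t)\asymp\mathbb E|(\pi-\pi')W_s|^2,\qquad |\partial_tI|+|\partial_t^2I|+|\partial_tV|\le CI .$$
When adjacent layers at one level are merged, $I$ is additive and $\sqrt V$ is subadditive.

(b) If $q$ is a random positive distribution and $q'$ is a conditional expectation of $q$, then
$$\mathbb E\dot h_t(q)-\mathbb E\dot h_t(q')\ge c\,\mathbb ED(q\|q').$$

*Proof.* (a) The distributions $q=\pi W_t$ and $q'=\pi'W_t$ are bounded below, and $q-q'$ solves a linear differential equation. Hence its norms at different levels are comparable, and they dominate its first two derivatives.

Both $D(q\|q')$ and the variance of $\log(q/q')$ are quadratic forms in $q-q'$ with smooth coefficients. Both are comparable to $|q-q'|^2$; for the variance, use that $\log(q/q')$ takes both signs. The last claim follows from additivity of $\imath$ and Minkowski's inequality.

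(b) The left side is minus the derivative of $\mathbb ED(qP_{t,u}\|q'P_{t,u})$ at $u=t$. The rows of $P_{t,u}$ share a component of mass $c(u-t)$, so convexity of $D$ gives the bound. ∎

Let $\mathcal G\subset[0,1]$ be a finite set containing $0$ and $1$, and let $\xi$ be uniform on $[0,1]$. We *round* a chain as follows. A level $t$ between consecutive points $g<g'$ of $\mathcal G$ moves to $g$ if $t<g+\xi(g'-g)$, and to $g'$ otherwise. Layers with equal levels are then merged.

**Lemma 2.** If the gaps of $\mathcal G$ are at most $L$, rounding decreases $\sum_k\Omega(t_k)I_k$ on average by at most $CL^2\sum_{t_k\notin\mathcal G}I_k$.

*Proof.* Rounding preserves the order of the levels and the mean of each level. Expand $\Omega(t)I_k(t)$ to second order and use Lemma 1(a). ∎

Always $\sum_kI_k\le\log|\mathcal X|$. Rounding to a grid of spacing about $\epsilon$ leaves $O(1/\epsilon)$ layers. For these, $\sum_k\sqrt{EV_k}\le C\sqrt{E/\epsilon}$ by the Cauchy–Schwarz inequality. Therefore
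$$T_{\rm s}(0,0)-T_{\rm s}(E,\Delta)\le C\epsilon^2. \tag{3}$$

### B. Achievability

Take a nearly optimal chain for $T_{\rm s}(E,\Delta)$ and round it to a grid of spacing about $\epsilon^{3/2}$. By Lemmas 1 and 2 and (3), this costs $O(\epsilon^3)$. Replace $U_k$ by $(U_k,\dots,U_{K+1})$, and draw a constant composition superposition code whose joint type tends to the law $P$ of the chain.

Suppose that a channel $\hat W$ from $(U_1,X)$ to $\mathcal Y$ satisfies $D(\hat W\|W_{t_k}|P)\le E'$. The variational formula for mutual information and Bernstein's bound on the moment generating function [17] give
$$I_{\hat W}(U_k\wedge Y|U_{k+1})\ge\mathbb E_{\hat W}\imath_k\ge I_k-\sqrt{2E'V_k}-CE'.$$
By data processing, the resulting bound on $I_{\hat W}$ also holds if $W_{t_k}$ is replaced by $W_t$ with $t\le t_k$.

Take $E'=E+\delta$ and
$$R_k=I_k-\sqrt{2E'V_k}-CE'-\Delta-2\delta.$$
Layers for which this is not positive carry no message and are not tested. On every $W_t$ with $t\le t_k$, the true center then fails (1) with exponent at least $E'$.

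Given the true $\mathbf u_{k+1}$, a wrong center is independent of $\mathbf y$. By the method of types, on any channel, the probability that some wrong center passes (1) is at most $\mathrm{poly}(n)e^{-n(\Delta+\delta)}$.

There are polynomially many conditional types of $\mathbf y$ given $\mathbf x$. Markov's inequality therefore gives one code that meets these bounds, up to a polynomial factor, on all memoryless channels. The terms $CE$ total $O(E\epsilon^{-3/2})$. Letting $\delta\to0$, we get $T\ge T_{\rm s}-O(\epsilon^3)$.

### C. Entropy Production

In this subsection $M$ has an arbitrary law. Given $M=m$, the letters of $\mathbf Y_t$ are independent, with laws $\Psi_{t,i}(\cdot|m)\ge c$ satisfying
$$\partial_t\Psi_{t,i}=\Psi_{t,i}Q_t+b_{t,i}(m).$$
Write $\bar{\mathbb E}Z=\frac1n\sum_i\mathbb EZ_i$ and $\|Z\|^2=\bar{\mathbb E}|Z|^2$. For a function $A$ of $M$, define
$$H(t)=\tfrac1nH(\mathbf Y_t|A),\qquad q_{t,i}=\Pr(Y_{t,i}=\cdot\,|A,Y_t^{i-1}),\qquad \sigma(t)=H'(t)-\bar{\mathbb E}\dot h_t(q_t).$$
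For a second function $B$ of $M$, define the truncated confidence in $B$ as
$$\Lambda(t)=-\tfrac1n\mathbb E\log\big(1-(1-e^{-n\Delta})P(B|A,\mathbf Y_t)\big)\in[0,\Delta].$$

**Lemma 3.**

(a) $\sigma\ge-\bar{\mathbb E}\langle b,\log q\rangle-C\|b\|^2$.

(b) If $b=0$, then $\sigma\ge c\|q-\mathbb E[q|M]\|^2$.

(c) If $b=0$, then $\sigma\ge-\Lambda'-C\sqrt\Delta$.

*Proof.* (a) Let $q_i^+$ be the law of $Y_i$ given $A$ and all other letters. Differentiating the product law gives
$$H'=\bar{\mathbb E}\big[\dot h_t(q^+)-\langle b,\log q^+\rangle\big].$$
Since $q_i$ is a conditional expectation of $q_i^+$, Lemma 1(b) yields
$$\sigma\ge c\,\bar{\mathbb E}D(q^+\|q)-\bar{\mathbb E}\langle b,\log q\rangle-C\|b\|\,\|q^+-q\| .$$
Apply Pinsker's inequality and complete the square.

(b) Let $q_i^{(j)}$ be defined like $q_i$, with $Y_j$ omitted from the conditioning. The Efron–Stein inequality [17], applied given $M$, and Pinsker's inequality give
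$$\sum_i\mathbb E|q_i-\mathbb E[q_i|M]|^2\le\sum_{j<i}\mathbb E|q_i-q_i^{(j)}|^2\le2\sum_jI(Y_j\wedge Y_{j+1}^n|A,Y^{j-1}).$$
The last sum equals $n\bar{\mathbb E}D(q^+\|q)$, which is at most $Cn\sigma$.

(c) Put $\omega(m)=e^{-n\Delta}$ if $B(m)=B$, and $\omega(m)=1$ otherwise. Let
$$G(\mathbf y)=\sum_m\omega(m)P(m|A)\prod_i\Psi_i(y_i|m).$$
Then $n\Lambda=-nH-\mathbb E\log G(\mathbf Y)$. Let $r_i(z)=G(\mathbf Y^{i\to z})/G(\mathbf Y)$, where $\mathbf Y^{i\to z}$ has its $i$th letter replaced by $z$. Differentiating both the law of $\mathbf Y$ and $G$,
$$\frac d{dt}\mathbb E\log G=\sum_{i,z}\mathbb E\big[Q(Y_i,z)\log r_i(z)+Q(z,Y_i)r_i(z)\big].$$
Apply $\log r\le\log r_0+r/r_0-1$ with $r_0=q_i(z)/q_i(Y_i)$. This is an equality for $z=Y_i$, the only case in which $Q(Y_i,z)<0$. We obtain
$$\frac d{dt}\mathbb E\log G\le-n\bar{\mathbb E}\dot h_t(q)+\sum_{i,z}\mathbb E\,r_i(z)K_i(z,Y_i), \tag{4}$$
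where $K_i(z,y)=Q(z,y)+Q(y,z)q_i(y)/q_i(z)$.

Set $\zeta_i(z)=\sum_yK_i(z,y)=(q_iQ)(z)/q_i(z)$, so that $\mathbb E\zeta_i(Y_i)=0$. Define
$$\chi_i(m,\mathbf y)=\sum_z\frac{\Psi_i(z|m)}{\Psi_i(y_i|m)}K_i(z,y_i)-\zeta_i(y_i).$$
Given $(M,\mathbf Y)$, draw a competitor $M'$ with probabilities proportional to the summands of $G(\mathbf Y)$. The last sum in (4) then equals $\mathbb E\sum_i\chi_i(M',\mathbf Y)$.

The variables $\chi_i(M,\mathbf Y)$ are bounded and have mean zero given $(M,Y^{i-1})$. Hence
$$\log\mathbb E\,e^{\lambda\sum_i\chi_i(M,\mathbf Y)}\le Cn\lambda^2 .$$
Also $G(\mathbf y)\ge e^{-n\Delta}P(\mathbf y|A)$, so the law of $(M',\mathbf Y)$ has density at most $e^{n\Delta}$ relative to that of $(M,\mathbf Y)$. By Jensen's inequality, the last sum in (4) is at most
$$\inf_{\lambda>0}n\big(\Delta/\lambda+C\lambda\big)\le Cn\sqrt\Delta .\qquad∎$$

**Lemma 4.** Suppose that $\Psi$ and $\tilde\Psi$ are both bounded below by $c$, and that $\|\tilde\Psi-\Psi\|\le C\epsilon^{5/2}$ at level $t$. Then the outputs can be coupled so that
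$$\|\tilde q-q\|^2+\big|\bar{\mathbb E}\dot h_t(\tilde q)-\bar{\mathbb E}\dot h_t(q)\big|\le C\epsilon^{7/3}.$$

*Proof.* Given $M$, couple the letters maximally and independently. Let $N_i=\tilde Y_i-Y_i$ modulo $|\mathcal Y|$. Then
$$H(\mathbf N)\le Cn\epsilon^{5/2}\log(1/\epsilon)\le Cn\epsilon^{7/3}.$$
Let $o_i$ and $\tilde o_i$ be the laws of $Y_i$ and $\tilde Y_i$ given $(A,Y^{i-1},N^{i-1})$. Then $\|\tilde o-o\|\le C\epsilon^{5/2}$. By the chain rule, $\bar{\mathbb E}D(o\|q)$ and $\bar{\mathbb E}D(\tilde o\|\tilde q)$ are at most $H(\mathbf N)/n$. This bounds $\|\tilde q-q\|^2$.

Finally, $q$ and $\tilde q$ are conditional expectations of $o$ and $\tilde o$. So the linear terms vanish on average when $\dot h_t(o)$ and $\dot h_t(\tilde o)$ are expanded about them, which gives the second bound. ∎

### D. The Cost of a Short Interval of Levels

Set
$$L=\lceil\epsilon^{-5/3}\rceil^{-1},\qquad \ell=\epsilon^{11/6},\qquad \lambda_0=\epsilon^{23/12},\qquad \eta=\epsilon^{1/24},$$
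so that $\lambda_0/\ell=\eta^2$. With $\Delta_*=|\Delta-C\epsilon^{19/6}|^+$, define
$$\gamma(V)=\min\{\lambda_0V,\sqrt{2EV}\},\qquad \mathrm{cost}(I,V)=\gamma(V)+\min\{\lambda_0I,\Delta_*\}.$$

**Proposition 1.** For any $(E,\Delta)$-achievable expected rate $\bar R$, there is a chain with distinct levels $g_j$ such that
$$\bar R\le\sum_j\Omega(g_j)\big[I_j-(1-C\eta)\,\mathrm{cost}(I_j,V_j)\big]+C\eta\epsilon^2. \tag{5}$$

*Proof.* Below, $o_n(1)$ vanishes as $n\to\infty$ with $\epsilon$, $K$, the rates and the levels fixed.

*Step 1: A chain built from the code.* Couple the outputs $\mathbf Y_t$ letter by letter through $P_{s,t}$. Let $k(t)=\min\{k:t_k\ge t\}$, with $k(t)=K+1$ if there is no such $k$ or if $t=1$. Take $A_{K+1}$ constant. Let $H_k,q_k,\sigma_k$ be the quantities of Section V-C for $A=A_k$. We omit the index when it is $k(t)$.

With $\tau$ uniform on $\{1,\dots,n\}$, put
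$$X=X_\tau,\qquad U_t=(\tau,A_{k(t)},Y_t^{\tau-1}).$$
These variables form a Markov chain in $t$. Let $\pi_t$ be the posterior of $X$ given $U_t$.

For $u<u'$, the layer $(U_u,U_{u'})$ at level $u$ has information
$$H_{k(u')}(u')-H_{k(u)}(u)-\int_u^{u'}\mathbb E\dot h_t(\pi_{u'}W_t)\,dt.$$
Under ever finer partitions of $[0,1]$, these layers therefore converge to the measure
$$\mu=\sum_k\big(H_{k+1}-H_k\big)(t_k)\,\delta_{t_k}+\nu,\qquad d\nu=\sigma(t)\,dt\ge0 .$$
By Fano's inequality, the $k$th coefficient is $R_k+o_n(1)$. Lemma 1(a) gives, for $u<u'<1$,
$$\mathbb E|(\pi_u-\pi_{u'})W_t|^2\le C\mu([u,u')). \tag{6}$$
Moreover,
$$\bar R+\int\Omega\,d\nu=\int\Omega\,d\mu+o_n(1)\le T_{\rm s}(0,0)+o_n(1). \tag{7}$$

*Step 2: Cells and perturbed channels.* Round to the grid of multiples of $L$, with $\xi$ uniform on the midpoints of $\lceil1/\epsilon\rceil$ equal subintervals of $[0,1]$. The levels sent to a grid point $g$ form a *cell*. Apart from the two end cells, each cell has the form $\mathcal J=[s,s+L)$. Let $I_{\mathcal J},V_{\mathcal J}$ be the values of its layer $(U_s,U_{s+L})$ at level $g$.

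Call $[s,s+\ell]$ and $[s+L-\ell,s+L]$ the *ramps*, and the interval between them the *plateau*. Let $d$ be the total rate of the messages with levels in $[s+\ell,s+L-2\ell)$. Let $m_{\mathcal J}$ be the total rate of the other messages with levels in $\mathcal J$.

Let $f_i$ be the vector $\log(\pi_{s+L}W_g)-\log(\pi_sW_g)$ at $\tau=i$, and let $\bar f_i(m)=\mathbb E[f_i|M=m]$. Write $\mathrm E_i$ and $\operatorname{Var}_i$ for mean and variance under $W_g(\cdot|x_i(m))$. Define
$$V(m)=\frac1n\sum_i\operatorname{Var}_i\bar f_i(m),\qquad \lambda(m)=\min\Big\{\lambda_0,\ (1-\eta)\sqrt{2E/V(m)}\Big\},$$
$$v_i(y|m)=\lambda(m)\,W_g(y|x_i)\big(\bar f_i(y)-\mathrm E_i\bar f_i\big),$$
with $v=0$ if $V(m)=0$. Let $\phi$ rise linearly from $0$ to $1$ on the first ramp, equal $1$ on the plateau, and fall linearly to $0$ on the second ramp. The perturbed channel is
$$\tilde\Psi_{t,i}(\cdot|m)=W_t(\cdot|x_i)+\phi(t)\,v_iP_{s,t}.$$
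Its forcing term is $b=\phi'vP_{s,t}$, and Lemma 4 applies to it. Tildes denote quantities under this channel.

*Step 3: A homogeneous subcode.* Put $s''=s+L-\ell$ and
$$\varphi_k(m)=-\tfrac1n\mathbb E\big[\log P(m_k|a_{k+1},\tilde{\mathbf Y}_{s''})\,\big|\,M=m\big].$$
Over all shifts, cells and $k$, the variables $V(M)$ and $\varphi_k(M)$ form a bounded vector of fixed dimension. Pass to a subsequence on which it converges in law. Choose a point of the support of the limit, with coordinates $V^*$ and $\varphi_k^*$.

Condition $M$ on neighborhoods of this point that shrink so slowly that their probability is at least $\max\{1/n,\sqrt{\max_ke_k}\}$. Keep the perturbed channels fixed. All remaining quantities, including those of Step 1, refer to this conditional law.

The conditioning preserves the exponents, the limits $e_k\to0$ and the normalized message entropies. It changes normalized log-probabilities by $o_n(1)$ in probability. By the chain rule for divergence, it changes the predictors $q$, and hence $f$, by $o_n(1)$ in $\|\cdot\|$.

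Changing one output letter changes a log-posterior by at most $C$. McDiarmid's inequality [17] therefore gives
$$-\tfrac1n\log P(M_k|A_{k+1},\tilde{\mathbf Y}_{s''})\to\varphi_k^* \tag{8}$$
in probability. By uniform integrability, it also holds in mean.

*Step 4: The perturbed channel is decodable.* Let $t\in\mathcal J$ and $t_k\ge t$. Degrade $\tilde{\mathbf Y}_t$ to level $t_k$ and apply decoder $k$. If $E=0$ there is no perturbation. Otherwise, for each message, the divergence per letter from $W_t$ is at most
$$\tfrac12\lambda(m)^2V(m)(1+CL)\le(1-\eta)E.$$
The log-likelihood ratio is a sum of bounded independent terms, so the total error probability still vanishes.

The Rényi divergence of order $1/\epsilon$ is at most $CnE/\epsilon$, because $|v_i|\le C\lambda_0\ll\epsilon$. By Hölder's inequality, the undetected exponent is at least $(1-\epsilon)\Delta-CE/\epsilon$. It is therefore at least $\Delta'=|\Delta-C\epsilon^4|^+$.

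In particular, $(\tilde H_{k+1}-\tilde H_k)(t_k)=R_k+o_n(1)$ for $t_k\in\mathcal J$. So $\tilde H_{k(t)}(t)$ and $H_{k(t)}(t)$ have the same jumps, up to $o_n(1)$. They also agree at both ends of the cell. Lemma 4 now gives
$$\nu(\mathcal J)\ge\int_{\mathcal J}\tilde\sigma\,dt-CL\epsilon^{7/3}-o_n(1). \tag{9}$$

*Step 5: The ramps pay for the total error exponent.* In this step we omit $o_n(1)$ terms. Put
$$\Gamma=\bar{\mathbb E}\langle v,f\rangle=\mathbb E[\lambda(M)V(M)],\qquad \theta^2=m_{\mathcal J}+L^2+\nu(\mathcal J)/\ell .$$
Then $\Gamma\ge(1-\eta)\gamma(V^*)$ and $\|v\|^2\le C\lambda_0\Gamma$.

Apply Lemma 3(a) on the ramps. By Lemma 4, replacing $\tilde q$ by $q$ costs at most $C(\|b\|^2+\epsilon^{7/3})$ per unit length. By (6), $\log q_t$ is within $C\theta$, in $\|\cdot\|$, of $\log(\pi_sW_g)$ on the first ramp and of $\log(\pi_{s+L}W_g)$ on the second. Also $\|vP_{s,t}-v\|\le CL\|v\|$. Hence
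$$\int_{\rm ramps}\tilde\sigma\ge\Gamma-C\frac{\lambda_0\Gamma}{\ell}-C\theta\sqrt{\lambda_0\Gamma}-C\ell\epsilon^{7/3}.$$

Each ramp contains a level with $\sigma(t)\le\nu(\mathcal J)/\ell$. Lemma 3(b) at these two levels gives $\|f-\mathbb E[f|M]\|\le C\theta$, and so
$$\sqrt{V_{\mathcal J}}\le\sqrt{V^*}+C\theta.$$
Since $\gamma$ is concave and $\lambda_0$-Lipschitz, it follows that $\gamma(V_{\mathcal J})\le(1+\eta)\gamma(V^*)+C\lambda_0\theta^2/\eta$. Using $\theta\sqrt{\lambda_0\Gamma}\le\eta\Gamma+\lambda_0\theta^2/\eta$, we conclude that
$$\int_{\rm ramps}\tilde\sigma\ge(1-C\eta)\gamma(V_{\mathcal J})-C\lambda_0\theta^2/\eta-C\ell\epsilon^{7/3}. \tag{10}$$

*Step 6: The plateau pays for the undetected error exponent.* Here $b=0$, so $\tilde\sigma_k\ge0$ for all $k$. Let $r\le K+1$ be the least index such that $\varphi_k^*=0$ for all $k\ge r$. Then $H(A_r|\tilde{\mathbf Y}_t)=o(n)$, uniformly on the plateau. For $k\ge r$, Lemma 1(b) gives
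$$\tilde\sigma_k-\tilde\sigma_r\ge(\tilde H_k-\tilde H_r)'+c(\tilde H_k-\tilde H_r).$$
On the plateau, $\tilde H_k-\tilde H_r=R_r+\dots+R_{k-1}+o_n(1)$. Thus, on any subinterval where $k(t)\ge r$,
$$\int\tilde\sigma\ge\int\tilde\sigma_r+c\int(R_r+\dots+R_{k(t)-1})\,dt-o_n(1). \tag{11}$$

If $r\le k(s+\ell)$, apply (11) on $[s''-\ell,s'']$. The integral is at least $c\ell d-o_n(1)$.

Otherwise let $k=r-1$. Then $t_k\ge s+\ell$ and $\varphi_k^*>0$, so Step 4 forces $t_k<s''$. Use Lemma 3(c) with $A=A_r$, $B=M_k$ and parameter $\Delta'$. By (8), $\Lambda(s'')\to0$.

At level $t_k$, consider $1-P(M_k|A_r,\tilde{\mathbf Y})$. Its expectation over the event of correct decoding is at most the undetected error probability. By Markov's inequality and Step 4, it is at most $e^{-n\Delta'+o(n)}$ with probability tending to one. So $\Lambda(t_k)\to\Delta'$. Applying (11) on $(t_k,s'']$ gives an integral of at least $\Delta'-CL\sqrt\Delta-o_n(1)$.

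Since $L\sqrt\Delta\le\epsilon^{19/6}$, in both cases the plateau contributes at least $\min\{c\ell d,\Delta_*\}-o_n(1)$. Also $I_{\mathcal J}\le C(d+m_{\mathcal J}+\nu(\mathcal J))+o_n(1)$ and $\lambda_0\ll\ell$. Therefore
$$\int_{\rm plateau}\tilde\sigma\ge\min\{\lambda_0I_{\mathcal J},\Delta_*\}-C\lambda_0\theta^2-o_n(1). \tag{12}$$

*Step 7: Summation.* The part of $\lambda_0\theta^2/\eta$ that involves $\nu$ equals $\eta\nu(\mathcal J)$. Hence (9), (10) and (12) give
$$\nu(\mathcal J)\ge(1-C\eta)\,\mathrm{cost}(I_{\mathcal J},V_{\mathcal J})-C\lambda_0(m_{\mathcal J}+L^2)/\eta-CL\epsilon^{7/3}-o_n(1).$$
Averaged over $\xi$, we have $\sum_{\mathcal J}m_{\mathcal J}\le C\ell/L\le C\epsilon^{1/6}$. So the error terms total $O(\eta\epsilon^2)$ on average. The two end cells have cost $O(\epsilon^{5/2})$.

Apply Lemma 2 to the fine partitions of Step 1. It shows that the average of $\sum\Omega(g)I_{\mathcal J}$ is at least $\int\Omega\,d\mu-C(L^2+L\epsilon)$, where $L\epsilon$ accounts for the discrete $\xi$.

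Insert these bounds in (7), noting that $\Omega$ varies by a factor $1+O(L)$ on each cell. For large $n$, the best $\xi$ gives (5). ∎

### E. Completion of the Proof of Theorem 1

By (3), we may assume that $\bar R\ge T_{\rm s}(0,0)-C\epsilon^2$. The costs in (5) then sum to $O(\epsilon^2)$. Either $E\ge(\epsilon/2)^5$ or $\Delta\ge(\epsilon/2)^3$, and in both cases
$$\sum_{j:\,I_j\le\epsilon}\min\big\{\epsilon^{-1/12}I_j,\sqrt{\epsilon I_j}\big\}\le C. \tag{13}$$
At most $C/\epsilon$ layers have $I_j>\epsilon$.

Fix a large $\kappa$. For $x\in[\epsilon/\kappa^2,\epsilon/\kappa]$, call layer $j$ *heavy* if $I_j\ge x$. Let $N(x)$ be the number of heavy layers, and $m(x)$ the total information of the others. For small $\epsilon$, (13) gives
$$m(x)\le C\sqrt{x/\epsilon},\qquad \int_{\epsilon/\kappa^2}^{\epsilon/\kappa}N(x)\sqrt{\epsilon x}\,\frac{dx}x\le C .$$
So some $x$ satisfies
$$m\le C\kappa^{-1/2},\qquad N\le\frac{C\kappa}\epsilon,\qquad Nm\le\frac{C}{\epsilon\log\kappa}.$$
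For small $\epsilon$, each heavy layer has cost exactly $\sqrt{2EV_j}+\Delta_*$.

Round the chain to the set consisting of the heavy levels and a uniform grid of $N'\asymp\kappa^{-1/8}/\epsilon$ points. Heavy layers do not move. Relative to (5), the objective of $T_{\rm s}(E,\Delta)$ suffers three further losses.

- Moving the other layers costs at most $Cm\epsilon^2\kappa^{1/4}$, by Lemma 2.
- Merging them increases the dispersion terms by at most $C\sqrt{Em(N+N')}$, by Lemma 1(a) and the Cauchy–Schwarz inequality.
- The terms $\Delta$ increase by at most $C(N'\Delta+N\epsilon^{19/6})$.

Consequently
$$\bar R\le T_{\rm s}(E,\Delta)+\epsilon^2\big(C/\sqrt{\log\kappa}+o(1)\big).$$
Let $\epsilon\to0$ and then $\kappa\to\infty$. Together with Section V-B and (3), this proves Theorem 1. ∎

### F. Proof of Theorem 2

By Theorem 1, it suffices to evaluate $T_{\rm s}$. For a chain with levels $p_k$, put
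$$B_k=\mathbb E[(-1)^X|U_k],\qquad w_k=B_k^2,\qquad \bar w_k=\mathbb Ew_k.$$
Let $w(p)=w_{k(p)}$ and $\bar w(p)=\mathbb Ew(p)$. Summation by parts gives
$$\sum_k2p_kI_k=\mathbb EF(a,w_1)-\mathbb EF(b,w_{K+1})+\int_a^b\mathbb EJ(p,w(p))\,dp. \tag{14}$$
The boundary terms are maximized by $w_1=1$ and $w_{K+1}=0$.

Write $y=(1-2p)^2w=\tanh^2(z/2)$. Direct differentiation gives
$$\partial_wJ=2(1-2p)^2\psi'(y)\Big[1-\frac{2p}{1-2p}(1+S)\Big].$$
Since $dS/dy>0$, the function $J(p,\cdot)$ is strictly unimodal. On $[p_0,1/6]$, its maximizer is $w^*$ and $\alpha>0$.

The condition $w^*\le1$ reads $e^z\le3+2S$. Because $dS/dz\le\frac12\sinh z$, it holds exactly for $z\le z_0$, and $z_0<2$. So the maximizer over $[0,1]$ is $1$ for $p<p_0$, and it is $0$ for $p>1/6$. For $0<z\le2$,
$$\frac12\frac{d\log w^*}{dz}=\frac1{\sinh z}-\frac{dS/dz}{(1+S)(2+S)}>0 .$$
Also $dw^*/dy=9/4$ at $z=0$. Hence $\beta>0$.

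Consider the layer $(U_k,U_{k'})$ at a level $p\in[p_0,1/6]$, and let
$$d=\bar w_k-\bar w_{k'}=\mathbb E(B_k-B_{k'})^2.$$
Its dispersion is $V=p(1-p)\,\mathbb E(G_p(B_k)-G_p(B_{k'}))^2$, where $G_p(B)=2\operatorname{artanh}((1-2p)B)$. The ratio $G_p(B)/B$ is a smooth function of $B^2$, and it equals $z/\sqrt{w^*}$ at $B^2=w^*$. Therefore $V\ge cd$ and
$$\big|\sqrt V-\sqrt{\rho d}\big|\le C\big(\|w_k-w^*(p)\|_2+\|w_{k'}-w^*(p)\|_2\big). \tag{15}$$

*Construction.* Use a cascade of binary symmetric channels, so that the $w_k$ are deterministic and decrease from $1$ to $0$. Choose each spacing $d=w_k-w_{k+1}$ to be the local minimizer in (2), which is of order $\epsilon$. Choose $p_k$ so that $w^*(p_k)$ is the midpoint of this spacing.

Each layer occupies $p$-length $(1+o(1))d/\beta$. It loses $(1+o(1))\alpha d^3/(24\beta)$ in (14). By (15), its margins cost $(1+o(1))\,2p(\sqrt{2E\rho d}+\Delta)$. Summing gives the upper bound in (2). It also shows that $T_{\rm s}(0,0)$ is the pointwise maximum of (14).

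*Lower bound.* Take any chain whose loss is $O(\epsilon^2)$. By (14),
$$\int_{p_0}^{1/6}\mathbb E\big(w(p)-w^*(p)\big)^2dp=O(\epsilon^2). \tag{16}$$
Fix a compact subinterval $\mathcal P$ of $(p_0,1/6)$. Since $\bar w$ is monotone, $\bar w\to w^*$ uniformly on a neighborhood of $\mathcal P$. The concave envelope of $J(p,\cdot)$ agrees with $J$ near its unique nondegenerate maximizer. So the loss density in (14) on $\mathcal P$ is at least
$$(1-o(1))\tfrac\alpha2(\bar w-w^*)^2.$$

Call $k$ *good* if $\operatorname{Var}w_k\le\epsilon^{3/2}$. By (16), $k(p)$ is good outside a set of $p$ of measure $O(\epsilon^{1/2})$. The values $\bar w_k$ of the good indices cut $w^*(\mathcal P)$ into intervals whose lengths tend to zero. Discard the two end intervals, and those in which the exceptional $p$ occupy a fraction above $\epsilon^{1/4}$. The discarded length is $o(1)$.

Consider a remaining interval of length $d$, containing $w^*(p)$. On its preimage under $w^*$, outside the exceptional set, $|\bar w-w^*|$ is at least the distance from $w^*$ to the nearer endpoint. This costs at least $(1-o(1))\alpha d^3/(24\beta)$.

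The layers between its two good indices have levels $p+o(1)$, by the uniform convergence above. By Lemma 1(a), their margins cost at least $(1-o(1))\,2p(\sqrt{2EV}+\Delta)$, where $V$ is their merged dispersion. There are two cases.

- If $d\ge\epsilon^{5/4}$, then (15) gives $V=(1+o(1))\rho d$.
- If $d<\epsilon^{5/4}$, then $V\ge cd$ shows that the cost per unit length is at least $c\epsilon^{15/8}$, which is much larger than $\epsilon^2$.

In both cases, the loss per unit of $p$ is at least $1-o(1)$ times the minimum in (2). Sum over the intervals and let $\mathcal P$ increase to $(p_0,1/6)$. ∎
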